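\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\x}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\Res}{\Theta_{\X}^N}

\title{A Function-Value-Free Trapping Algorithm with Subquadratic Complexity for Sample-Average Approximations of Stochastic Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

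\begin{abstract}
We study the sample-average approximation (SAA) of a smooth, nonconvex, level-bounded stochastic multi-objective problem on a closed convex subset of $\R^n$, when the objectives are accessed through their gradients alone.
Li, Wang, and Chen reach a Pareto-stationarity residual $\eps$ with $\mathcal O(\eps^{-2})$ gradient evaluations.
Under the same assumptions, we give a deterministic, parameter-free algorithm that needs $\mathcal O(\eps^{-1})$ evaluations for $n=2$, $\mathcal O(\eps^{-1}\log\eps^{-1})$ for $n=3$, and $\mathcal O(\eps^{-2+4/(n+1)})$ for $n\ge4$.
We also prove that every deterministic function-value-free algorithm needs $\Omega(\eps^{-1})$ evaluations when $n\ge2$.
This determines the complexity up to a constant for $n=2$ and up to one logarithm for $n=3$.
A randomized variant needs $\mathcal O(\eps^{-2+8/(n+6)})$ evaluations in expectation for $n\ge4$.
None of the bounds depends on the number of objectives.
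\end{abstract}

\section{Introduction}

Training one model for several tasks, or weighing the return of a portfolio against its risk, leads to conflicting objectives that are known only through data.
Given a nonempty closed convex set $\X\subseteq\R^n$ with $n\ge2$ and a random vector $\boldsymbol\xi$, such a problem takes the form
\[
\min_{\z\in\X}\ \bigl(\mathbb E[f_1(\z,\boldsymbol\xi)],\ldots,\mathbb E[f_m(\z,\boldsymbol\xi)]\bigr)^\top .
\]
A sample $\xi_1,\ldots,\xi_N$ turns it into the sample-average approximation (SAA) problem
\begin{equation}\label{pb:saa}
\min_{\z\in\X}\ F^N(\z):=\bigl(F_1^N(\z),\ldots,F_m^N(\z)\bigr)^\top,
\qquad F_i^N(\z):=\frac1N\sum_{j=1}^N f_i(\z,\xi_j).
\end{equation}
We fix the sample and a starting point $\z_0\in\X$, and we work under the following conditions.

\begin{assumption}\label{ass}
There are constants $L,D>0$ with the following properties.
\begin{enumerate}[(i)]
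\item Each $F_i^N$ is continuously differentiable near $\X$, and its gradient is $L$-Lipschitz on $\X$.
\item If $\z\in\X$ and $F_i^N(\z)\le F_i^N(\z_0)$ for all $i$, then $\|\z-\z_0\|<D$.
\end{enumerate}
\end{assumption}

Both conditions hold with probability one under Assumption~1 of Li, Wang, and Chen \cite{LWC}, which makes every $F_i^N$ smooth and level-bounded.

Earlier complexity results fall into two groups.
The first consists of local descent methods.
Multi-objective steepest descent \cite{FS} finds an $\eps$-Pareto stationary point in $\mathcal O(\eps^{-2})$ iterations \cite{FVV}.
De Santis, Eichfelder, and Porcelli \cite{DEP} obtain this order for unconstrained problems without evaluating the objectives.
For problem~\eqref{pb:saa}, the method of \cite{LWC} computes a projected regularized multi-gradient step $\p_k$ and sets
\[
\z_{k+1}=\z_k+\p_k,\qquad \sigma_{k+1}=\sigma_k(1+\|\p_k\|^2).
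\]
It is deterministic and uses neither function values nor problem constants.
The main theorem of \cite[Section~4]{LWC} bounds its Pareto-stationarity residual by
\begin{equation}\label{eq:old}
\min_{1\le k\le K}\Res(\z_k)=\mathcal O(K^{-1/2}),
\end{equation}
which is again a complexity of $\mathcal O(\eps^{-2})$.

Several lower bounds suggest that the exponent two is final.
It is optimal if the dimension may grow with $1/\eps$ \cite{CDHS,Sampaio}.
If only the initial optimality gap is bounded, it is optimal for deterministic gradient-only methods already on the real line \cite{CBS}.
In that setting it also remains optimal with function values and randomization in dimensions seven \cite{Dim7} and six \cite{Dim6}.
These results do not, however, fix both the dimension and the size of the level set.

The second group exploits a bounded domain of fixed dimension.
For one objective on a cube, Vavasis \cite{Vavasis} needs $\mathcal O(\eps^{-2+4/(n+2)})$ queries.
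The cut-and-flow method of Bubeck and Mikulincer \cite{BM} needs $\mathcal O(\eps^{-2+4/(n+1)}\log\eps^{-1})$.
Hollender and Zampetakis \cite{HZ} obtain $\mathcal O(\eps^{-(n-1)/2})$, which is sharp for $n=2$.
All three compare objective values at distant points.
With gradients alone, one can apply a Brouwer fixed-point algorithm to the projected-gradient map at a cost of $\mathcal O(\eps^{-(n-1)})$ \cite{CD}, but this brings no gain for $n\ge3$.
To our knowledge, $\mathcal O(\eps^{-2})$ has remained the best deterministic function-value-free bound for every $n\ge3$, even when $m=1$.

We improve on it by combining the bisection scheme of \cite{BM} with a multilevel integration of gradients and with an invariant based on Pareto dominance.
For $r\ge1$, let
\begin{equation}\label{eq:Psi}
\Psi_n(r):=
\begin{cases}
r,& n=2,\\
r(1+\ln r),& n=3,\\
r^{2-4/(n+1)},& n\ge4.
\end{cases}
\end{equation}
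Our contributions are as follows.
\begin{itemize}
\item We give a deterministic, function-value-free, and parameter-free algorithm that certifies $\Res\le\eps$ after $\mathcal O(\Psi_n(1/\eps))$ gradient evaluations (Theorem~\ref{thm:main}).
This improves the exponent in \eqref{eq:old} in every dimension, with no additional assumption.
For $n\ge4$ it attains the exponent of \cite{BM} without function values and without the logarithm, for any $m$ and any $\X$.
If $L$ and $D$ are known, no objective is worse at the output than at $\z_0$.

\item We prove that deterministic function-value-free algorithms need $\Omega(LD/\eps)$ evaluations (Theorem~\ref{thm:lower}).
The optimal exponent is therefore exactly one for $n=2$ and $n=3$.
By comparison with \cite{HZ}, giving up function values squares the deterministic complexity in the plane.
For $n\ge4$ we do not prove a matching lower bound.

\item We give a randomized function-value-free variant with exponent $2-8/(n+6)$ (Theorem~\ref{thm:random}), which is smaller than the deterministic one for $n\ge5$.
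Randomization in fixed dimension is also studied in \cite{Dim6}, and we claim no gain over randomized methods that may evaluate the objectives.
\end{itemize}

Section~\ref{sec:pre} fixes the notation and the oracle model.
The algorithms are constructed in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, the unit simplex of $\R^m$ is $\Delta_m$, and $[m]:=\{1,\ldots,m\}$.
We write $\preceq$ for the componentwise order and $\mathcal N_\X(\z)$ for the normal cone of $\X$ at $\z$.
Cubes are closed and axis-parallel.
The \emph{mid-sections} of a cube $Q\subset\R^n$ are its intersections with the $n$ axis-orthogonal hyperplanes through its center.
They cut $Q$ into $2^n$ \emph{subcubes}.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

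\subsection{Pareto-stationarity residual}

With $G^N(\z):=[\nabla F_1^N(\z),\ldots,\nabla F_m^N(\z)]$, the residual used in \cite{LWC} is
\[
\Res(\z):=\operatorname{dist}\bigl(0,\;G^N(\z)\Delta_m+\mathcal N_\X(\z)\bigr).
\]
Its zeros are the Pareto stationary points of problem~\eqref{pb:saa}.
A \emph{function-value-free algorithm} knows $\X$ and $\z_0$, and learns about the objectives only by evaluating $G^N$ at points of $\X$.
We count these \emph{evaluations}.
One iteration of the method of \cite{LWC} makes one of them.
As in that paper, convex subproblems built from known data are solved exactly.

\subsection{Dominance traps}

\begin{definition}
A cube $Q$ \emph{traps} a point $\bar\z\in Q\cap\X$ if no $\z\in\partial Q\cap\X$ satisfies $F^N(\z)\preceq F^N(\bar\z)$.
\end{definition}

Dominance over a reference point $\bar\z$ is measured by the merit function
\begin{equation}\label{eq:merit}
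\Phi(\z):=\max_{i\in[m]}\bigl\{F_i^N(\z)-F_i^N(\bar\z)\bigr\}.
\end{equation}
If $Q$ traps $\bar\z$, then a continuous path in $\X$ that starts in $Q$ and satisfies $\Phi\le0$ cannot leave $Q$.
By Assumption~\ref{ass}(ii), the cube $\z_0+[-R,R]^n$ traps $\z_0$ whenever $R\ge D$.

\section{Algorithm Design}\label{sec:alg}

Our algorithms alternate between local descent and a global comparison of points.
We first describe them for a tolerance $\eps$, a trial value $\sigma$ of $L$, and a trial value $R$ of $D$.
The trial values are removed at the end of the section.

\subsection{Projected multi-gradient step}

At $\z\in\X$ we use the classical step \cite{FS,GI}
\[
\p:=\arg\min_{\p'\in\X-\z}\Bigl\{\max_{i\in[m]}\nabla F_i^N(\z)^\top\p'+\frac\sigma2\|\p'\|^2\Bigr\},
\qquad \z^+:=\z+\p .
\]
Its optimality condition provides $\lambda\in\Delta_m$, supported on the maximizing indices, such that
\begin{equation}\label{eq:normal}
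v:=-G^N(\z)\lambda-\sigma\p\in\mathcal N_\X(\z^+).
\end{equation}
Following \cite{LWC}, we use $v$ as a certificate. For every $\sigma>0$,
\begin{equation}\label{eq:cert}
\Res(\z^+)\le\zeta:=\|G^N(\z^+)\lambda+v\|.
\end{equation}
The routine $\textsc{Descend}(\z,M)$ takes $M$ consecutive steps from $\z$ and returns the last point, at a cost of at most $M+1$ evaluations.
If some step has $\zeta\le\eps$, the whole algorithm \emph{stops} and outputs $\z^+$.
There is no other way to produce an output.

\subsection{Multilevel integration of gradients}\label{sec:model}

For $\ba,\bb\in\X$, the midpoint rule
\[
I_q(\ba,\bb):=\frac1q\sum_{l=1}^q G^N\Bigl(\ba+\frac{l-1/2}{q}(\bb-\ba)\Bigr)^{\!\top}(\bb-\ba)
\]
estimates $F^N(\bb)-F^N(\ba)$.
Replacing value differences by averaged derivatives is also the idea behind the one-dimensional randomized method of \cite{CBS}.
Integrating separately to each point of a grid of spacing $h$ would, however, multiply the cost by a factor of order $h^{-2}$.
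We therefore let nearby points share the long segments, and we distribute the nodes over the scales as in multilevel integration \cite{Heinrich}.

Let $Q$ be a cube of side $s$, let $\bar\z\in Q\cap\X$ be the reference point in \eqref{eq:merit}, and let $H$ be either $Q$ or one of its mid-sections.
Fix a depth $J\ge0$ and weights $w_0,\ldots,w_J>0$ with $\sum_jw_j\le1$. Set
\begin{equation}\label{eq:param}
h:=2^{-J}s,\qquad \delta:=2n\sigma h^2,\qquad
M:=\Bigl\lceil\frac{32\sigma\delta}{\eps^2}\Bigr\rceil,\qquad
q_j:=\Bigl\lceil\frac{4^{J-j}}{w_j}\Bigr\rceil .
\end{equation}
The \emph{cells of level $j$} are the closed cubes of side $2^{-j}s$ in the dyadic subdivision of $H$.
Cells of level $J$ are called \emph{leaves}.
For a cell $B$ that meets $\X$, let $\ba_B$ be the point of $B\cap\X$ nearest to the center of $B$.

Consider a leaf $B$ that meets $\X$, with ancestors $H=B_0\supset\cdots\supset B_J=B$. Define
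\[
E(B):=I_{q_0}(\bar\z,\ba_{B_0})+\sum_{j=1}^J I_{q_j}(\ba_{B_{j-1}},\ba_{B_j}),
\qquad
\widehat\Phi_B(\z):=\max_{i\in[m]}\bigl\{E_i(B)+\nabla F_i^N(\ba_B)^\top(\z-\ba_B)\bigr\}.
\]
All nodes lie in $\X$ by convexity.
The \emph{score} $\phi_B$ is the minimum of the convex function $\widehat\Phi_B$ over $B\cap\X$, and $\z_B$ denotes a minimizer.
A leaf that misses $\X$ has score $+\infty$.
Each segment is integrated only once.
Hence a family of leaves with $P_j$ distinct ancestors at level $j$ can be scored with at most
\begin{equation}\label{eq:cost}
P_J+\sum_{j=0}^JP_jq_j\le3\sum_{j=0}^J\frac{P_j4^{J-j}}{w_j}
\end{equation}
evaluations.
The \emph{threshold} of a family $\mathcal B$ of leaves is
\[
\tau:=\min\Bigl\{-\delta,\ \min_{B\in\mathcal B}\phi_B\Bigr\}.
\]
Its \emph{pivot} $\bu$ is $\z_B$ if some $B\in\mathcal B$ has $\phi_B=\tau$, and is $\bar\z$ otherwise.

\subsection{Algorithm description}

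Algorithm~\ref{alg:det} halves the side of a trapping cube at every stage.
The reference point moves with the iterate, so each stage integrates only inside its own cube.
We write $S_J:=\sum_{j=0}^J2^{j(n-3)/2}$.

\begin{algorithm}[ht]
\caption{Function-value-free trapping}\label{alg:det}
\begin{algorithmic}
\REQUIRE $\z_0\in\X$ and $\eps,\sigma,R>0$.
\STATE Set $Q_0:=\z_0+[-R,R]^n$.
\FOR{$k=0,1,2,\ldots$}
\STATE \textbf{(Parameters)} Let $s_k$ be the side of $Q_k$ and $r_k:=\sigma s_k/\eps$. Choose $J\ge0$ to minimize $4^JS_J^2+r_k^24^{-J}$. Use \eqref{eq:param} with $Q=Q_k$, $\bar\z=\z_k$, and $w_j=2^{j(n-3)/2}/S_J$.
\STATE \textbf{(Cut)} Score all leaves of the $n$ mid-sections of $Q_k$, and let $\bu$ be their pivot.
\STATE \textbf{(Descent)} Set $\z_{k+1}:=\textsc{Descend}(\bu,M)$.
\STATE \textbf{(Update)} If $\z_{k+1}\notin Q_k$ or $2\sqrt n\,r_k\le1$, report failure. Otherwise let $Q_{k+1}$ be a subcube of $Q_k$ that contains $\z_{k+1}$.
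\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rand} replaces the cuts by a random warm start, an idea that goes back to Aldous \cite{Aldous} in discrete local search.
Few leaves score below the best sampled one, so a whole connected component of them can be explored.
Two leaves are \emph{adjacent} if they share a facet.

\begin{algorithm}[ht]
\caption{Randomized variant for $n\ge4$}\label{alg:rand}
\begin{algorithmic}
\REQUIRE $\z_0\in\X$ and $\eps,\sigma,R>0$ with $\eps\le\sigma R$.
\STATE \textbf{(Parameters)} Let $r:=2\sigma R/\eps$, let $J$ be the largest even integer with $2^J\le r^{4/(n+6)}$, and let $P:=2^{nJ/2}$. Use \eqref{eq:param} with $H=Q=\z_0+[-R,R]^n$, $\bar\z=\z_0$, and $w_j=2^{-|j-J/2|}/3$.
\STATE \textbf{(Sampling)} Score $P$ independent uniformly random leaves, with threshold $\tau$ and pivot $\bu$. Call a leaf $B$ \emph{low} if $\phi_B<\tau$.
\STATE \textbf{(First descent)} Set $\z_1:=\textsc{Descend}(\bu,M)$ and pick a leaf containing $\z_1$. Report failure if there is none or if it is not low.
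\STATE \textbf{(Exploration)} By breadth-first search, find the component $\mathcal K$ of this leaf in the adjacency graph of low leaves. Report failure once more than $16P$ low leaves are found.
\STATE \textbf{(Second descent)} Let $B^*\in\mathcal K$ have the least score. Run $\textsc{Descend}(\z_{B^*},M)$, and report failure if it does not stop.
\end{algorithmic}
\end{algorithm}

The \emph{adaptive version} of either algorithm works in rounds $l=0,1,2,\ldots$.
Round $l$ runs the algorithm from $\z_0$ with $(\sigma,R)=(2^a,2^{l-a})$ for $a=0,\ldots,l$.
The first output ends the process.
Besides $\X$ and $\z_0$, this version needs only the tolerance $\eps$.

\section{Convergence Analysis}\label{sec:conv}

Assumption~\ref{ass} is in force throughout this section.
We first estimate the progress of a descent and the error of the scores.

\begin{lemma}\label{lem:descent}
Let $\sigma\ge L$.
On the polygonal path traced by $\textsc{Descend}(\bu,M)$, every point $\z$ satisfies $F^N(\z)\preceq F^N(\bu)$.
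Every step that does not stop the algorithm is longer than $\eps/(2\sigma)$.
If none of the $M$ steps stops it, then every objective decreases by more than $4\delta$.
\end{lemma}

\begin{proof}
Testing \eqref{eq:normal} with $\z\in\X$ gives $(G^N(\z)\lambda+\sigma\p)^\top\p\le0$.
Since $\lambda$ is supported on the maximizing indices, $\nabla F_i^N(\z)^\top\p\le-\sigma\|\p\|^2$ for all $i$.
For $t\in[0,1]$, smoothness then yields
\[
F_i^N(\z+t\p)\le F_i^N(\z)-t\sigma\|\p\|^2+\frac L2t^2\|\p\|^2\le F_i^N(\z)-\frac{t\sigma}2\|\p\|^2 .
\]
Moreover, $\zeta=\|(G^N(\z^+)-G^N(\z))\lambda-\sigma\p\|\le2\sigma\|\p\|$.
A step with $\zeta>\eps$ thus has $\|\p\|>\eps/(2\sigma)$ and lowers every objective by more than $\eps^2/(8\sigma)$.
Finally, $M\eps^2/(8\sigma)\ge4\delta$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $\sigma\ge L$. For every leaf $B$ and every $\z\in B\cap\X$,
\begin{equation}\label{eq:score}
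\Phi(\z_B)-\delta\le\phi_B\le\Phi(\z)+\delta .
\end{equation}
The pivot of any family of leaves lies in $Q\cap\X$ and satisfies $\Phi(\bu)\le\tau+\delta\le0$.
\end{lemma}

\begin{proof}
The function $t\mapsto\nabla F_i^N(\ba+t(\bb-\ba))^\top(\bb-\ba)$ is $L\|\bb-\ba\|^2$-Lipschitz on $[0,1]$.
Each component of $I_q(\ba,\bb)$ therefore has error at most $L\|\bb-\ba\|^2/(4q)$.
The segment ending at $\ba_{B_j}$ has length at most $2\sqrt n\,2^{-j}s$, so its error is at most $Ln4^{-j}s^2/q_j\le Lnh^2w_j$.
Summing over $j$, we obtain
\[
\bigl|E_i(B)-\bigl(F_i^N(\ba_B)-F_i^N(\bar\z)\bigr)\bigr|\le Lnh^2 .
\]
Linearization at $\ba_B$ adds an error of at most $Lnh^2/2$ on $B\cap\X$.
Hence $|\widehat\Phi_B-\Phi|\le\delta$ on this set, which implies \eqref{eq:score}.
If $\phi_B=\tau$ and $\bu=\z_B$, the last claim follows from \eqref{eq:score}.
Otherwise $\tau=-\delta$ and $\Phi(\bu)=\Phi(\bar\z)=0$.
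\end{proof}

\begin{lemma}\label{lem:trap}
Let $\sigma\ge L$, and suppose that $Q_k$ traps $\z_k$ in Algorithm~\ref{alg:det}.
Then the descent path of stage $k$ stays in $Q_k$ and satisfies $F^N\preceq F^N(\z_k)$.
If the algorithm does not stop in this stage, it does not report failure, and $Q_{k+1}$ traps $\z_{k+1}$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:descent} and~\ref{lem:score}, the path starts in $Q_k$ and satisfies $\Phi\le0$.
It therefore stays in $Q_k$.
Suppose that the algorithm does not stop.
Comparing a step with the diameter of $Q_k$ gives $\sqrt n\,s_k>\eps/(2\sigma)$, that is, $2\sqrt n\,r_k>1$.
So no failure is reported.

Let $\z\in\partial Q_{k+1}\cap\X$ and assume that $F^N(\z)\preceq F^N(\z_{k+1})$.
Then $F^N(\z)\preceq F^N(\z_k)$, so $\z\notin\partial Q_k$.
Hence $\z$ lies in a leaf $B$ of a mid-section of $Q_k$.
The two lemmas now give
\[
\tau-\delta\le\phi_B-\delta\le\Phi(\z)\le\Phi(\z_{k+1})<\Phi(\bu)-4\delta\le\tau-3\delta,
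\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:det}
Let $0<\eps\le\sigma R$.
Algorithm~\ref{alg:det} makes at most $Cn\ln(2n)\,\Psi_n(\sigma R/\eps)$ evaluations.
If $\sigma\ge L$ and $R\ge D$, it outputs a point $\widehat\z\in\X$ with
\begin{equation}\label{eq:goal}
\Res(\widehat\z)\le\eps\qquad\text{and}\qquad F^N(\widehat\z)\preceq F^N(\z_0).
\end{equation}
\end{theorem}

\begin{proof}
Since $r_k=2^{-k}r_0$, the algorithm has finitely many stages.
If $\sigma\ge L$ and $R\ge D$, then $Q_0$ traps $\z_0$, and Lemma~\ref{lem:trap} excludes failure by induction.
So the algorithm stops, and \eqref{eq:goal} follows from \eqref{eq:cert} and the same lemma.

The cost estimate does not require valid trial values.
With $P_j\le n2^{j(n-1)}$, the bound \eqref{eq:cost} is at most $3n4^JS_J^2$.
The descent takes at most $M+1\le64nr_k^24^{-J}+2$ evaluations.
Stage $k$ therefore costs at most $Cn\,T(r_k)$, where
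\[
T(r):=\min_{J\ge0}\bigl\{4^JS_J^2+r^24^{-J}\bigr\}.
\]
For $r\ge1$ we have $T(r)\le C\Psi_n(r)$, by the following choices of $J$.
\begin{itemize}
\item If $n=2$, then $S_J\le4$. Take the largest $J$ with $4^J\le r$.
\item If $n=3$, then $S_J=J+1$. Take the largest $J$ with $4^J\le r/(1+\ln r)$, so that $J\le\ln r$.
\item If $n\ge4$, then $4^JS_J^2\le16\cdot2^{J(n-1)}$. Take the largest $J$ with $2^J\le r^{2/(n+1)}$.
\end{itemize}
We also have
\begin{equation}\label{eq:double}
2\Psi_n(r)\le\Psi_n(2r)\le4\Psi_n(r),\qquad r\ge1 .
\end{equation}
As $r_0=2\sigma R/\eps$, the stages with $r_k\ge1$ cost at most $Cn\Psi_n(\sigma R/\eps)$ in total.
At most $2+\log_2(2\sqrt n)$ stages have $r_k<1$, and $T(r_k)\le2$ for each of them.
\end{proof}

We can now state the main result.
Enlarging $L$ and $D$ preserves Assumption~\ref{ass}, so the condition $L,D\ge1$ is no restriction.

\begin{theorem}\label{thm:main}
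Let $L,D\ge1$ and $0<\eps\le1$.
The adaptive version of Algorithm~\ref{alg:det} outputs a point $\widehat\z\in\X$ with $\Res(\widehat\z)\le\eps$ after at most
\[
Cn\ln(2n)\,\ln(2LD)\,\Psi_n(LD/\eps)
\]
evaluations.
\end{theorem}

\begin{proof}
By \eqref{eq:cert}, any output has residual at most $\eps$, whatever the trial values are.
Round $l^*:=\lceil\log_2L\rceil+\lceil\log_2D\rceil$ contains a run with $\sigma\ge L$ and $R\ge D$, so no later round is started.
By Theorem~\ref{thm:det}, round $l$ costs at most $C(l+1)n\ln(2n)\Psi_n(2^l/\eps)$.
We sum over $l\le l^*$, using \eqref{eq:double} and $2^{l^*}\le4LD$.
\end{proof}

\begin{remark}
Run the adaptive version with $\eps=1,1/2,1/4,\ldots$.
After $K$ evaluations, the latest output has residual
\[
\mathcal O(K^{-1})\quad(n=2),\qquad
\mathcal O(K^{-1}\log K)\quad(n=3),\qquad
\mathcal O\bigl(K^{-\frac12-\frac1{n-1}}\bigr)\quad(n\ge4),
\]
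in place of \eqref{eq:old}.
Like the theorem of \cite{LWC}, Theorem~\ref{thm:main} asserts only the residual bound, because the output may come from a run with $\sigma<L$.
The consistency analysis in \cite[Section~5]{LWC} needs only this bound to show that accumulation points are Pareto stationary for the population problem.
It therefore applies to our outputs as well.
\end{remark}

\begin{theorem}\label{thm:random}
Let $n\ge4$, $\nu:=2-8/(n+6)$, and $0<\eps\le\sigma R$.
Algorithm~\ref{alg:rand} makes at most $Cn(\sigma R/\eps)^\nu$ evaluations.
If $\sigma\ge L$ and $R\ge D$, it outputs a point satisfying \eqref{eq:goal} with probability at least $15/16$.
For $L,D\ge1\ge\eps$, its adaptive version almost surely outputs a point with $\Res\le\eps$, and the expected number of evaluations is at most $Cn\ln(2LD)(LD/\eps)^\nu$.
\end{theorem}

\begin{proof}
A leaf has at most $2n$ neighbors, so at most $CnP$ leaves are scored and $P_j\le\min\{2^{jn},CnP\}$.
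In \eqref{eq:cost}, the term with $j=J/2+i$ is at most $CnP2^J2^{-i}$, and the term with $j=J/2-i$ is at most $CP2^J2^{-(n-3)i}$.
Including both descents, the cost is at most
\[
Cn\bigl(2^{J(n+2)/2}+r^24^{-J}\bigr)\le Cnr^\nu .
\]

The scores of the $P^2$ leaves do not depend on the random choices.
Sort them in nondecreasing order.
The $k$-th leaf can be low only if none of the first $k$ is sampled.
The expected number of low leaves is thus at most
\[
\sum_{k=1}^{P^2}\Bigl(1-\frac k{P^2}\Bigr)^P\le\frac{P^2}{P+1}\le P .
\]
By Markov's inequality, there are at most $16P$ of them with probability at least $15/16$.

Assume this event, let $\sigma\ge L$ and $R\ge D$, and suppose that the first descent does not stop.
Lemmas~\ref{lem:descent} and~\ref{lem:score} give $\Phi(\z_1)<\tau-3\delta<0$.
Hence $\z_1\in Q$, and every leaf containing $\z_1$ has score below $\tau-2\delta$.
The exploration is therefore completed, and
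\[
\Phi(\z_{B^*})\le\phi_{B^*}+\delta<\tau-\delta .
\]
Along the second descent path we have $\Phi<\tau-\delta$.
So the path stays in $Q$, and by \eqref{eq:score} every leaf that it meets is low.
The leaves containing any one point are connected under adjacency, and hence so are the leaves that meet a continuous path.
It follows that the path meets only leaves of $\mathcal K$, and on it
\[
\Phi\ge\phi_{B^*}-\delta\ge\Phi(\z_{B^*})-2\delta .
\]
By Lemma~\ref{lem:descent}, the second descent must stop.
Both descents start where $\Phi\le0$, so the output satisfies \eqref{eq:goal}.

In the adaptive version, round $l$ costs at most $b_l:=C(l+1)n(2^l/\eps)^\nu$, and $2\le b_{l+1}/b_l\le8$.
With $l^*$ as in the previous proof, round $l^*+i$ is started with probability at most $16^{-i}$.
The expected cost is therefore at most $3b_{l^*}$.
\end{proof}

\section{A Lower Complexity Bound}\label{sec:lower}

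In this section we construct an adversary that keeps moving a minimizer away from the queries.
Evading paths of this kind are familiar from Brouwer fixed points \cite{HPV} and local minimization \cite{Vavasis}.
For a gradient field, the difficulty is that the path has to descend, so the whole region ahead of it has to be lowered as it grows.
We lower this region by adding layers whose gradients vanish at all earlier queries.
The layers may change the values there, but a function-value-free algorithm cannot detect this.

\subsection{Layers that preserve observed gradients}

We work in the plane and write $\x=(y,t)$ and $\omega(y):=\sqrt{1+y^2}$.
Fix a smooth function $\eta$ with $\eta=0$ on $(-\infty,0]$, $\eta=1$ on $[8,\infty)$, and $0<\eta'\le1$ on $(0,8)$.
Let $A:=640$.
A point $\ba$ is \emph{clear} of a finite set $S\subset\R^2$ if, for every $r>0$, at most $r/A$ points of $S$ lie within distance $r$ of $\ba$.

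\begin{definition}
A \emph{layer} is a function
\[
\chi(y,t):=\int_2^3\eta\bigl(s_\theta(t)-\omega(y)\bigr)\,d\theta,
\qquad
s_\theta(t):=\theta t+8\sum_{i\in I(\theta)}\eta\Bigl(\frac{t-64i}{8}\Bigr),
\]
where the $I(\theta)$ are finite sets of positive integers and $I(\theta)\subseteq I(\theta')$ for $2\le\theta\le\theta'\le3$.
\end{definition}

The $i$-th summand rises from $0$ to $8$ on $[64i,64(i+1)]$, and these intervals do not overlap.
Hence $s_\theta(t)=\theta t$ for $t\le64$, $2\le s_\theta'\le4$, and $|s_\theta''|\le C$.
The nesting of the sets gives $s_{\theta'}(t)-s_\theta(t)\ge(\theta'-\theta)t$ for $\theta\le\theta'$.
Let $\mu(\x)$ be the measure of the set of $\theta\in[2,3]$ with $0<s_\theta(t)-\omega(y)<8$.
These observations show that $\chi$ is smooth, that $0\le\chi\le1$ and $\|\nabla\chi\|+\|\nabla^2\chi\|\le C\mu$, and that
\begin{equation}\label{eq:active}
\mu(\x)>0\quad\Longrightarrow\quad t>0,\qquad 2t-9<|y|<4t,\qquad \mu(\x)\le\min\{1,8/t\}.
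\end{equation}
With $w:=\int_2^3\eta'(s_\theta(t)-\omega(y))\,d\theta\ge0$, we also have
\begin{equation}\label{eq:partials}
\partial_y\chi=-\frac{y}{\omega(y)}\,w,\qquad 2w\le\partial_t\chi\le4w .
\end{equation}

\begin{lemma}\label{lem:layer}
If the origin is clear of $S$, then there is a layer $\chi$ with $\nabla\chi=0$ on $S$.
\end{lemma}

\begin{proof}
By \eqref{eq:active}, only the points of $S$ with $|y|<4t$ matter.
List them as $\x_i=(y_i,t_i)$, $i=1,2,\ldots$, in order of nondecreasing norm.
Clearness gives $5t_i\ge\|\x_i\|\ge Ai$, so $t_i\ge64(i+1)$.
Thus including the index $i$ in $I(\theta)$ raises $s_\theta(t_i)$ by exactly $8$.

Write $s_{\theta,I}$ for the function $s_\theta$ formed with an index set $I$.
Call $I$ \emph{$\theta$-closed} if $s_{\theta,I}(t_i)\le\omega(y_i)$ for every listed index $i\notin I$.
Start from $I=\emptyset$ and, as long as some $i\notin I$ violates this inequality, add it to $I$.
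The process ends in a $\theta$-closed set $I(\theta)$.
Since $s_{\theta,I}$ increases with $I$, induction shows that $I(\theta)$ is contained in every $\theta$-closed set.
For $\theta\le\theta'$, a $\theta'$-closed set is also $\theta$-closed, so $I(\theta)\subseteq I(\theta')$.
These sets therefore define a layer.

If $i\notin I(\theta)$, then $s_\theta(t_i)-\omega(y_i)\le0$.
If $i\in I(\theta)$, this difference was positive just before $i$ was added, so it now exceeds $8$.
Hence $\mu(\x_i)=0$ and $\nabla\chi(\x_i)=0$.
\end{proof}

\subsection{The adversary}

A \emph{path} is a sequence $\ba_k=(y_k,k)$, $k=-30,\ldots,K$, with $K\ge0$, $y_k=0$ for $k\le0$, and $|y_{k+1}-y_k|\le1$.
Given a layer $\chi_k$ for each vertex, we set $\kappa:=1/\min_{[2,6]}\eta'$ and
\begin{equation}\label{eq:f}
f:=g-\kappa\psi,\qquad g(y,t):=\sqrt{1+t^2+y^2/12},\qquad \psi(\x):=\sum_{k=-30}^K\chi_k(\x-\ba_k).
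\end{equation}

\begin{lemma}\label{lem:f}
For every path and every choice of layers, the following statements hold.
\begin{enumerate}[(i)]
\item $\|\nabla^2f(\x)\|\le C$ for all $\x$.
\item $\min\{f(\x),\,\nabla f(\x)^\top\x\}\ge\|\x\|/4-C(K+1)$ for all $\x$.
\item $\|\nabla f(\x)\|\ge c$ whenever $\|\x-\ba_K\|\ge22$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the piecewise linear function with $\Gamma(k)=y_k$, extended by constants outside $[-30,K]$.
Fix $\x=(y,t)$, and put $d:=|y-\Gamma(t)|$ and $u_k:=t-k$.
Let $\mu_k$ and $w_k$ be the quantities $\mu$ and $w$ of the layer $\chi_k$ at $\x-\ba_k$, and let $W:=\sum_kw_k$.
Call $k$ \emph{active} if $\mu_k>0$.
Since $|\Gamma(t)-y_k|\le|u_k|$, \eqref{eq:active} shows that every active index satisfies
\begin{equation}\label{eq:window}
d/5<u_k<d+9 .
\end{equation}
Consequently, $\sum_k\mu_k\le(d+10)\min\{1,40/d\}\le50$.
As $\|\nabla^2g\|\le1$, this proves (i).

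By \eqref{eq:active}, an active index also has $\mu_k\le40/\|\x-\ba_k\|$.
There are $\bar K:=K+31$ vertices, each of norm at most $2\bar K$.
For $\|\x\|\ge4\bar K$ we thus have $\sum_k\mu_k\le80\bar K/\|\x\|$.
Together with $\sum_k\mu_k\le50$, this gives $\|\x\|\,\|\nabla\psi(\x)\|\le C\bar K$ everywhere.
Now (ii) follows from $\psi\le\bar K$, $g\ge\|\x\|/4$, and $\nabla g^\top\x=g-1/g$.

For (iii), note that $\|\nabla g(\x)\|\ge c$ when $\|\x\|\ge1$. We distinguish four cases.

\emph{Case 1: $t\le0$ and $\|\x\|\ge1$.}
Active indices are negative, so they have $y_k=0$.
By \eqref{eq:partials}, no coordinate of $-\nabla\psi$ is opposite in sign to the same coordinate of $\nabla g$.
Hence $\|\nabla f\|\ge\|\nabla g\|\ge c$.

\emph{Case 2: $t\ge0$ and $d\ge10$.}
By symmetry, let $y>\Gamma(t)$.
We claim that $y-y_k\ge1$ for every active $k$.
Indeed, $y-y_k\ge d-u_k>-9$ by \eqref{eq:window}, which settles the claim if $u_k\le d-1$.
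Otherwise $u_k>9$, so $|y-y_k|>9$ by \eqref{eq:active}, and the claim follows again.
Now \eqref{eq:partials} gives
\[
W/\sqrt2\le-\partial_y\psi\le W,\qquad 2W\le\partial_t\psi\le4W .
\]
So there is $\ell\in[2,6]$ such that $\nabla\psi$ is orthogonal to $\mathbf e:=(\ell,1)$.
Since $|\Gamma(t)|\le t$, we have $y\ge-t$ and $t+|y|\ge10$. Therefore
\[
\nabla f^\top\mathbf e=\frac{t+\ell y/12}{g}\ge\frac{t+|y|}{6(1+t+|y|)}\ge\frac17 .
\]

\emph{Case 3: $-1\le t\le K$ and $d<10$.}
All integers $k$ with $-1<u_k\le21$ are indices of the path, and their layers satisfy $s_\theta(u_k)=\theta u_k$.
Fix $\theta$ and consider $b_k:=\theta u_k-\omega(y-y_k)$ for these $k$.
For the largest $k$ we have $b_k<0$.
For the smallest we have $b_k\ge2u_k-(d+u_k+1)>9$.
Consecutive values differ by at most $4$, so some $b_k$ lies in $[2,6]$.
Integrating over $\theta$ gives $W\ge1/\kappa$, and hence $\partial_tf\le1-2\kappa W\le-1$.

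\emph{Case 4: $t\ge K+19$ and $d<10$.}
By \eqref{eq:window} no index is active, so $\nabla f=\nabla g$.

Every remaining point has $K<t<K+19$ and $|y-y_K|<10$, so its distance from $\ba_K$ is less than $22$.
\end{proof}

\begin{lemma}\label{lem:game}
There is a strategy that answers any $q\ge1$ adaptively chosen queries $\x_1,\ldots,\x_q\in\R^2$ with vectors of norm at least $c$, in such a way that all the answers are the gradients of one function \eqref{eq:f} with $K\le14Aq$.
\end{lemma}

\begin{proof}
We use the coordinates $\alpha:=(t+y)/2$ and $\beta:=(t-y)/2$, both of which are $1$-Lipschitz.
Raising one of them by $1$ while fixing the other is a step $(\pm1,1)$, which is allowed in a path.
Call an integer $i$ \emph{$\alpha$-free} for a finite set $S$ if
\[
\#\{\x\in S:|\alpha(\x)-i|\le r\}\le r/A\qquad\text{for all }r>0 .
\]
In that case every point of the line $\alpha=i$ is clear of $S$.
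We define $\beta$-free integers in the same way.

If $i$ is not $\alpha$-free, there is an integer $p_i\ge1$ such that at least $p_i$ points of $S$ have $\alpha\in[i-Ap_i,i+Ap_i]$.
There are finitely many such $i$.
By the Vitali covering lemma, these intervals have a disjoint subfamily whose threefold dilations cover them all.
On this subfamily $\sum p_i\le|S|$.
So at most $\sum(6Ap_i+1)\le7A|S|$ integers fail to be $\alpha$-free, and likewise for $\beta$.

Let $S_j:=\{\x_1,\ldots,\x_j\}$, and let $\alpha_j$ and $\beta_j$ be the least nonnegative $\alpha$-free and $\beta$-free integers for $S_j$.
Both sequences start at $\alpha_0=\beta_0=0$, are nondecreasing, and are at most $7Aj$.
Begin with the path that has $K=0$, with arbitrary layers.
On receiving $\x_j$, extend the path by unit steps along
\[
(\alpha_{j-1},\beta_{j-1})\longrightarrow(\alpha_j,\beta_{j-1})\longrightarrow(\alpha_j,\beta_j).
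\]
Each new vertex $\ba_k$ lies on the line $\beta=\beta_{j-1}$ or on the line $\alpha=\alpha_j$, so it is clear of $S_{j-1}$.
Attach to it the layer that Lemma~\ref{lem:layer} provides for the set $S_{j-1}-\ba_k$.
This leaves the gradients at $\x_1,\ldots,\x_{j-1}$ unchanged.
Answer with the gradient of the new function at $\x_j$.
The end of the path is clear of $S_j$, so its distance from $\x_j$ is at least $A$.
By Lemma~\ref{lem:f}(iii), the answer has norm at least $c$.
After the last query, $K=\alpha_q+\beta_q\le14Aq$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $m,N\ge1$, and $L,D>0$.
Let $\X$ be any closed convex set containing the ball of radius $D$ around $\z_0$.
For every deterministic function-value-free algorithm that makes at most $q$ evaluations, there are smooth coercive objectives satisfying Assumption~\ref{ass} for which its output $\widehat\z$ has
\[
\Res(\widehat\z)\ge\frac{cLD}{q+1}.
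\]
This holds even if the algorithm knows $L$ and $D$.
\end{theorem}

\begin{proof}
For a function $f$ of the form \eqref{eq:f} with $K\le14A(q+1)$, define
\[
\tilde f(\mathbf v):=f(\x)+\tfrac12\|\x'\|^2,\qquad \mathbf v=(\x,\x')\in\R^2\times\R^{n-2}.
\]
By Lemma~\ref{lem:f}(i) and (ii), there are absolute constants $C_1$ and $C_2$ such that $\nabla\tilde f$ is $C_1$-Lipschitz and
\begin{equation}\label{eq:far}
\min\bigl\{\tilde f(\mathbf v),\,\nabla\tilde f(\mathbf v)^\top\mathbf v\bigr\}\ge\frac{\|\mathbf v\|}8>1\ge\tilde f(0)
\qquad\text{whenever }\|\mathbf v\|\ge C_2(q+1).
\end{equation}
Put $\gamma:=D/(C_2(q+1))$ and, for all $i$ and $\xi$,
\[
f_i(\z,\xi):=\frac{L\gamma^2}{C_1}\,\tilde f\Bigl(\frac{\z-\z_0}{\gamma}\Bigr).
\]
By \eqref{eq:far}, these objectives are coercive and satisfy Assumption~\ref{ass}.

The scaling does not depend on $f$, and each evaluation of $G^N$ is determined by one gradient of $f$.
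We answer the algorithm by the strategy of Lemma~\ref{lem:game}, treating its output as query number $q+1$, and let $f$ be the resulting function.
Being deterministic, the algorithm makes the same queries and gives the same output on this fixed instance.

If $\|\widehat\z-\z_0\|<D$, then $\widehat\z$ is interior to $\X$, and $\Res(\widehat\z)=\|\nabla F_1^N(\widehat\z)\|\ge cL\gamma/C_1$.
Otherwise, let $\mathbf e$ be the unit vector along $\widehat\z-\z_0$.
Every $v\in\mathcal N_\X(\widehat\z)$ has $v^\top\mathbf e\ge0$, so \eqref{eq:far} gives
\[
\|\nabla F_1^N(\widehat\z)+v\|\ge\nabla F_1^N(\widehat\z)^\top\mathbf e\ge\frac{L\gamma}{8C_1}.\qedhere
\]
\end{proof}

The hard instances do not depend on $\xi$, so they also satisfy all of Assumption~1 in \cite{LWC}.
For large $LD/\eps$, Theorems~\ref{thm:det} and~\ref{thm:lower} show that the worst-case deterministic function-value-free complexity is $\Theta(LD/\eps)$ when $n=2$.
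When $n=3$, it exceeds this order by at most a factor of $\ln(LD/\eps)$.

\section{Conclusion}\label{sec:end}

Level-boundedness, which serves in \cite{LWC} to produce accumulation points, also lowers the complexity of function-value-free multi-objective optimization.
Multilevel integration of gradients compares objective vectors cheaply enough to bring the exponent below two in every dimension, with no knowledge of the problem constants.
For deterministic algorithms in dimensions two and three, the resulting exponent is optimal.
Our results concern evaluation complexity, and the gain shrinks as $n$ grows, so we do not expect these algorithms to replace local descent on very large models.
This paper leaves open whether the logarithm for $n=3$ is necessary, and it gives no matching lower bounds for $n\ge4$ or for randomized function-value-free algorithms.

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 11:403--413, 1983.

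\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{CD} X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. \emph{J. ACM}, 55, 2008.

\bibitem{CBS} S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{Algorithmic Learning Theory}, 2023.

\bibitem{DEP} M. De Santis, G. Eichfelder, and M. Porcelli. Objective-function free multi-objective optimization: Rate of convergence and performance of an Adagrad-like algorithm. arXiv:2602.05893, 2026.

\bibitem{FS} J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51, 2000.

\bibitem{FVV} J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optim. Methods Softw.}, 34, 2019.

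\bibitem{GI} L. M. Gra\~na Drummond and A. N. Iusem. A projected gradient method for vector optimization problems. \emph{Comput. Optim. Appl.}, 28, 2004.

\bibitem{Heinrich} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Springer, 2001.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5, 1989.

\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{Math. Program.}, 213:281--341, 2025.

\bibitem{LWC} Y. Li, L. Wang, and X. Chen. An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization. arXiv:2609.02722, 2026.

\bibitem{Sampaio} P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

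\bibitem{Vavasis} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3, 1993.

\bibitem{Dim7} Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689.

\bibitem{Dim6} Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.

\end{thebibliography}
\end{document}
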